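# Learning with Selectively Shared Information in Multi-agent Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the limited shared information model of Shao, Wang and Fang, each agent fixes in advance the arms whose rewards she will share. Real users decide after seeing the outcome, so the shared data are biased in an unknown way. We determine the optimal regret when each of $M$ agents follows an arbitrary unknown sharing rule that depends on both the arm and the reward. For all such rules and nonparametric rewards on $[0,1]$, the optimal overall regret is $(C^*+o(1))\log T$, where $C^*$ is given by an explicit convex program. Optimality is among protocols that keep an agent's regret sub-polynomial whatever the others withhold. The lower bound allows arbitrary side messages, while our algorithm uses none.

The formula gives an exact criterion for collaboration to help at all. On a finite rating scale, it also gives a threshold between regret linear in $M$ and regret independent of $M$. If every rating is shared by someone, we construct a budget-balanced mechanism that no coalition gains by leaving, to leading order. Without payments, individual rationality can cost a factor $\Omega(M)$.

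**Keywords:** Multi-armed bandit, Selective disclosure, Asymptotic optimality, Incentive mechanism

## 1 Introduction

The regret of a single agent in a stochastic multi-armed bandit is known exactly to leading order. It is $\sum_i\Delta_i\log T/K_i$, where $\Delta_i$ is the gap of arm $i$ and $K_i$ measures how hard it is to confuse arm $i$ with an optimal arm [5, 12]. If $M$ agents pool their observations, they pay this amount once instead of $M$ times.

Shao, Wang and Fang [19] asked whether this saving survives when each agent shares only what she is willing to share. They answered positively for one kind of willingness: an agent either always shares the rewards of an arm or never does. In that case the shared data remain an unbiased sample.

Their motivating example, product reviews, suggests a harder problem. A buyer decides whether to comment after trying the product. One buyer reports only disasters, another reports only pleasant surprises, and a third hides outcomes she finds embarrassing. Nobody knows anyone else's rule. An algorithm that averages such reports can discard the best arm.

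The first challenge is to measure what these reports are worth. They are true, but each agent's reports may be consistent with a bad arm being optimal. The reports of several agents can nevertheless refute the arm together, because no good reward distribution explains all of them at once.

The second challenge is to divide the cost. A selective reporter convinces others more slowly than she convinces herself. Efficiency may therefore require her to explore more than she would alone.

We solve both problems in a model that we call selectively shared information multi-agent multi-armed bandit (SSI-MAMAB). Our contributions are as follows.

- **The exact optimal regret.** The algorithm Skeptical-ETC has overall regret $(C^*+o(1))\log T$ without knowing the sharing rules, and each agent keeps $O(\log T)$ regret under arbitrary withholding (Theorem 4.1). No protocol that protects agents against withholding has a smaller constant, even with unlimited side messages (Theorem 4.7).
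- **What must be shared.** We characterize when collaboration gives no gain, and identify a threshold between linear and bounded growth in $M$ (Theorem 4.9). In the model of [19], $C^*$ equals the single-agent constant.
- **When money is needed.** For rating scales on which every outcome is shared by someone, we give an exactly budget-balanced mechanism that is asymptotically rational for every coalition (Theorem 5.1). To leading order, payments are unnecessary in the model of [19]. Under selective sharing, forbidding them can multiply the regret by $\Omega(M)$ (Theorem 5.2).

## 2 Related Works

**Multi-agent multi-armed bandit.** The closest work is [19], whose algorithm has leading term $\sum_i32\log T/\Delta_i$ when sharing depends only on the arm. With trusted communication, the single-agent constant is attainable [22]. Baek and Farias [2] and Blanchard and Goyal [4] restrict the arms a group may pull, but share all observations. Vial et al. [21] allow malicious agents to send arbitrary recommendations. In our model reports are never false, and the difficulty comes from what is left out.

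**Missing data and disclosure.** Mahrooghi et al. [15] study a single learner whose outcomes are missing not at random, and use an auxiliary variable to identify the means. We do not assume that the shared data identify anything. Worst-case imputation goes back to Manski [16] and has been used for reward-dependent delays [13]. The envelope of several partially observed distributions is a known identification tool [11]. Skepticism about silence is the theme of verifiable disclosure in economics [9]. We determine the rate at which such evidence accumulates and the cheapest way to generate it.

**Asymptotically optimal exploration.** Expressing optimal regret as an allocation program is due to Graves and Lai [8]. Our pilot, plan and fallback structure follows [14]. Our confidence bound extends empirical-likelihood bounds [6], and capping an index by an external bound appears in [23]. The standard change of measure does not give our lower bound, because actions and messages can signal withheld data. We handle this with a simulation argument.

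**Incentivized learning.** The mechanism of [19] compares each agent with a UCB policy and can run a deficit in small populations. Pavamana and Singh [18] price information while assuming that everything is shared. Barnea et al. [3] study equilibria of Bayesian agents who choose what to communicate. Like [19], we take willingness as given and study participation. Our fees adapt Owen's construction of core allocations from dual prices [17].

## 3 Problem Formulation

There are $M$ agents, $N\ge2$ arms and a known horizon $T\ge3$. The reward $X_{i,m}(t)$ that arm $i$ would give agent $m$ at step $t$ is drawn independently from an unknown distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$. We evaluate protocols on instances with $1>\mu_1>\mu_2\ge\dots\ge\mu_N$, and write $\Delta_i=\mu_1-\mu_i$ and $\Delta_{\min}=\Delta_2$. If all rewards are known to lie in $\{0,1/L,\dots,1\}$, we speak of a *rating scale*.

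Agent $m$ has a measurable *sharing rule* $s_{m,i}:[0,1]\to[0,1]$ for each arm. After receiving reward $x$ from arm $i$, she is willing to share it with probability $s_{m,i}(x)$, independently of everything else. Only then may she broadcast $(i,x)$. A broadcast is made in the same step and identifies its sender. Pulls are otherwise unobserved.

The model of [19] is the case $s_{m,i}\equiv\mathbb I[i\in A_m]$, where the sets $A_m$ cover all arms. In general, the shareable rewards are described by the sub-probability measure
$$q_{m,i}(dx)=s_{m,i}(x)\,\nu_i(dx).$$
We write $|q|$ for the mass of a measure $q$.

### 3.1 The Overall Regret

Let $N_{m,i}(T)$ count the pulls of arm $i$ by agent $m$. The individual and overall regrets are
$$R_m(T)=\sum_i\Delta_i\,\mathbb E[N_{m,i}(T)],\qquad R(T)=\sum_mR_m(T).$$

A protocol specifies a strategy for each agent and each horizon. Call a behavior *truthful* if every pair it broadcasts is the actual arm and reward of that step. A truthful agent may pull and withhold arbitrarily, based on the past. If side messages are allowed, she may send any messages.

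A protocol is **safe** if, for all reward distributions and all $a>0$, an agent who follows it has regret $o(T^a)$, uniformly over truthful behaviors of the others. This is the usual consistency requirement, adapted to agents who cannot verify why others are silent. Without some such requirement, an agent could bypass her sharing rule by encoding her conclusions in the timing of her broadcasts.

Our goal is a safe protocol that minimizes $R(T)$ when everyone follows it.

### 3.2 The Individual Rationality

For $i\ge2$, define
$$K_i=\inf\{\mathrm{KL}(\nu_i\|p):\ \mathrm{mean}(p)\ge\mu_1\},$$
where $p$ ranges over distributions on $[0,1]$. Then $2\Delta_i^2\le K_i<\infty$. Every consistent single-agent algorithm has regret at least $(1-o(1))\sum_i\Delta_i\log T/K_i$ [5].

If agent $m$ receives $\mathrm{Com}_m$ and pays $\mathrm{Cost}_m$, her net regret is
$$\widetilde R_m(T)=R_m(T)+\mathbb E[\mathrm{Cost}_m-\mathrm{Com}_m].$$
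We say that individual rationality (IR) holds if, for every $m$,
$$\limsup_{T\to\infty}\frac{\widetilde R_m(T)}{\log T}\le\sum_{i\ge2}\frac{\Delta_i}{K_i}.$$
The outside option is thus an optimal algorithm, rather than the UCB policy used in [19].

## 4 Minimizing Overall Regret

### 4.1 Skeptical-ETC Algorithm

To test a candidate distribution $p$ against shared data $q$, we fill in the missing mass in the way most favorable to $p$:
$$D(q\|p)=\inf\{\mathrm{KL}(r\|p):\ r\text{ a probability measure},\ r\ge q\}.$$
We call such an $r$ a *completion* of $q$. If $|q|=1$, then $D=\mathrm{KL}$. If $q\le p$, then $D=0$.

Let $z=(\nu,q_1,\dots,q_M,\theta)$ consist of a distribution, $M$ sub-probability measures and a number $\theta<1$. For $n\in\mathbb R_+^M$, put
$$I_m(n;z)=\inf_{p:\,\mathrm{mean}(p)\ge\theta}\Big[n_m\mathrm{KL}(\nu\|p)+\sum_{k\ne m}n_kD(q_k\|p)\Big],\qquad G(n;z)=\min_mI_m(n;z),\tag{1}$$
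with $0\cdot\infty=0$. This is the evidence available to agent $m$ when each agent $k$ pulls the arm $n_k$ times. A single $p$ must explain everyone's data. Both functions are concave, upper semicontinuous, nondecreasing and positively homogeneous in $n$ (Appendix A).

For $i\ge2$, let $z_i=(\nu_i,q_{1,i},\dots,q_{M,i},\mu_1)$ and define
$$c_i=\min\Big\{\sum_mn_m:\ I_m(n;z_i)\ge1\text{ for all }m\Big\},\qquad C^*=\sum_{i\ge2}\Delta_ic_i.\tag{2}$$
Equivalently, $c_i=1/g_i$, where $g_i=\max_{w\in\Sigma}G(w;z_i)$ and $\Sigma$ is the probability simplex on the agents. Since $\nu_i$ completes every $q_{k,i}$, we have $n_mK_i\le I_m(n;z_i)\le K_i\sum_kn_k$. Therefore
$$1/K_i\le c_i\le M/K_i.$$

The algorithm uses the parameters
$$\ell=\log T,\quad\eta=\ell^{-1/20},\quad\gamma=\eta^8,\quad L=\lfloor1/\eta\rfloor,\quad n_0=\lceil\eta\ell\rceil,\quad W=\lceil\ell^2\rceil,$$
$$\beta=\ell+M(L+1)\log(W+1).$$
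All histograms use rewards rounded up to the grid $\{0,1/L,\dots,1\}$. On a rating scale we use its own $L$, and no rounding occurs.

---

**Algorithm 1: Skeptical-ETC (for agent $m$)**

1. **Pilot.** Pull each arm in turn for $n_0$ steps, broadcasting when willing. Let $b$ be the arm with the highest average reward, and let $\hat\theta$ be that average minus $\gamma$. In the block of arm $i$, let $\hat\nu_i$ be her own histogram and $\hat q_{k,i}$ the histogram of agent $k$'s broadcasts of that arm, both divided by $n_0$. Put $\hat z_i=(\hat\nu_i,\hat q_{1,i},\dots,\hat q_{M,i},\hat\theta)$.

2. **Plan.** For each arm $i$, let $\hat w$ and $\hat f$ be the maximizer and maximum of $G(w;\hat z_i)-\eta\|w\|_2^2$ over $\Sigma$. Set $n_{m,i}=0$ if $i=b$ or $\hat f\le\eta$. Otherwise set
$$n_{m,i}=\min\Big\{W,\ n_0+\Big\lceil\frac{(\hat w_m+2\eta)\beta}{\hat f-\eta}\Big\rceil\Big\}.$$

3. **Explore.** Each arm $i$ in turn has a window of $W$ steps. In its first $n_{m,i}$ steps, pull $i$ and broadcast when willing. In the remaining steps, pull $b$ silently.

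4. **Certify.** Consider the rewards of arm $i$ that agent $k$ obtained in the first $n$ steps of window $i$ and that agent $m$ has seen. Let $Q_{k,i}(n)$ be their histogram divided by $n$. For $k=m$, this includes her withheld rewards. Compute
$$Z_{m,i}(p)=\sum_k\max_{1\le n\le W}nD(Q_{k,i}(n)\|p),\qquad U_{m,i}=\sup\{\mathrm{mean}(p):Z_{m,i}(p)\le\beta\},$$
where $p$ ranges over distributions on the grid and $\sup\emptyset=0$.

5. **Commit.** Stay silent, restart the clock and all sample statistics, and pull each arm once. Then, at local time $t$, pull an arm maximizing
$$\min\Big\{U_{m,i},\ \hat\mu_i(t)+\sqrt{2\log t/N_i(t)}\Big\},$$
where $\hat\mu_i(t)$ and $N_i(t)$ are her empirical mean and pull count in this phase.

---

The algorithm stops at time $T$, whichever phase it is in. The quadratic term in Step 2 makes the agents' separately computed plans nearly agree. The maximum over $n$ in Step 4 removes the need to know when another agent stopped exploring.

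### 4.2 Regret Analysis

**Theorem 4.1.** *Skeptical-ETC is safe: an agent who follows it has regret $O(\log T)$, uniformly over truthful behaviors of the others. If everyone follows it, then for all sharing rules,*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le C^*.$$
*On a rating scale, for every $\varepsilon>0$ and every $T$,*
$$R(T)\le(C^*+\varepsilon)\log T+\mathrm{poly}\big(M,N,L,\Delta_{\min}^{-1},(1-\mu_1)^{-1},\varepsilon^{-1}\big).$$

No regularity of the rules is assumed, and some arms or outcomes may be shared by nobody. We have not optimized the additive polynomial, whose degree is large.

*Proof.* The lemmas below are proved in Appendices B–F. The first two hold for arbitrary reward distributions, with $\mu_1$ denoting the best mean, and arbitrary truthful behavior of the others.

**Lemma 4.2.** *For each arm $i$ and agent $m$, $\Pr(U_{m,i}<\mu_i)\le1/T$.*

**Lemma 4.3.** *The expected regret of agent $m$ in the commit phase is at most*
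$$3N+3+\sum_{i:\Delta_i>0}\frac{8\ell}{\Delta_i}\Pr(U_{m,i}\ge\mu_1).$$

Consequently, however the plans are chosen,
$$R_m(T)\le N(n_0+W)+3N+3+\sum_{i:\Delta_i>0}8\ell/\Delta_i,\tag{3}$$
which proves safety.

To improve (3) to $O(\ell)$, note that her own pilot averages are $\gamma$-accurate with probability $1-O(\ell^{-2})$, by Hoeffding's inequality. On this event, for large $T$, arm $b$ is optimal and $\mathrm{mean}(\hat\nu_i)\le\hat\theta-\Delta_i/2$ for each suboptimal $i$. Pinsker's inequality gives $G(w;\hat z_i)\ge\Delta_i^2/(2M)$ at the uniform $w$, whatever the others reported. Hence $n_{m,i}=O(\ell)$, as required.

Now suppose everyone follows the algorithm. We need the program to be stable under estimation error.

**Lemma 4.4.** *Let $\gamma\le(1-\mu_1)/8$. Suppose $z,z'$ are supported on the grid, their corresponding measures differ by at most $\gamma$ in $\|\cdot\|_1$, and $\theta,\theta'\in[\mu_1-2\gamma,\mu_1]$. Then, for all $m$ and $w\in\Sigma$,*
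$$|I_m(w;z)-I_m(w;z')|\le6\sqrt{\gamma L}+\frac{8\gamma}{1-\mu_1}.$$

Let $z_i^L$ be $z_i$ with its measures rounded and its threshold still equal to $\mu_1$. Put $g_i^L=\max_{w\in\Sigma}G(w;z_i^L)$.

**Lemma 4.5.** *There is a universal $c>0$ with the following property. Suppose $L\le1/\eta$ and $\eta\le c\min\{\Delta_{\min}^2/M,\ 1-\mu_1,\ 1/N\}$. With probability at least $1-\ell^{-2}$, every agent has $b=1$, and for every $i\ge2$,*
$$\max_mU_{m,i}<\mu_1,\qquad\sum_mn_{m,i}\le\frac{\ell}{g_i^L}+O\Big(\frac{M^2\eta\ell}{\Delta_i^4}\Big).$$

Under these conditions, the pilot costs at most $MNn_0$. On the event of the lemma, the windows cost $\sum_i\Delta_i\sum_mn_{m,i}$. Off it, they contribute at most $MNW\ell^{-2}$ in expectation. By Lemma 4.3, the commit phase costs $O(MN/\Delta_{\min})$. Thus, with a universal implied constant,
$$R(T)\le\ell\sum_{i\ge2}\frac{\Delta_i}{g_i^L}+O\Big(\frac{M^2N\eta\ell}{\Delta_{\min}^3}\Big).\tag{4}$$

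**Lemma 4.6.** $\liminf_{L\to\infty}g_i^L\ge g_i$.

Since $\eta\to0$, this proves the asymptotic bound.

On a rating scale, $g_i^L=g_i$. Then (4) gives $R(T)\le(C^*+\varepsilon)\ell$ once $1/\eta$ exceeds a polynomial in the listed parameters. Otherwise $\ell=\eta^{-20}$ is itself polynomially bounded, and (3) applies. ∎

We next show that $C^*$ cannot be improved.

**Theorem 4.7.** *Every safe protocol satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge C^*.$$
*This holds even if the protocol knows all sharing rules and allows arbitrary side messages. Moreover, for $i\ge2$, every finite limit point $n$ of $(\mathbb E[N_{k,i}(T)]/\log T)_k$ is feasible in (2).*

The main step is the following lemma, proved in Appendix G. It constructs a world in which arm $i$ is optimal, but the other agents imitate the true world by withholding rewards and acting on invented replacements.

**Lemma 4.8.** *Fix a safe protocol, an agent $m$ and an arm $i\ge2$. Let $\mathrm{mean}(p)>\mu_1$. Put $r_m=\nu_i$, and let $r_k$ complete $q_{k,i}$ for $k\ne m$. If all $\mathrm{KL}(r_k\|p)$ are finite, then*
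$$\liminf_{T\to\infty}\frac1{\log T}\sum_k\mathbb E[N_{k,i}(T)]\,\mathrm{KL}(r_k\|p)\ge1.$$

*Proof of Theorem 4.7.* A finite limit point $n$ satisfies $\sum_kn_k\mathrm{KL}(r_k\|p)\ge1$ for every choice in the lemma. By Appendix A, the infimum over these choices is $I_m(n;z_i)$, so $n$ is feasible. It follows that $\liminf_T\sum_k\mathbb E[N_{k,i}(T)]/\log T\ge c_i$. Multiply by $\Delta_i$ and sum. ∎

**Remark.** A privacy requirement can replace safety. Call a protocol *non-signalling* if it has no side messages and, at each step, the public record tells each agent either to stay silent or to pull a specified arm and broadcast if willing. Suppose such a protocol does not know the rules, and has regret $o(T^a)$ for all $a>0$, all distributions and all rules. Then Theorem 4.7 still holds, as shown in Appendix G.

### 4.3 Which Information Needs to Be Shared?

Define
$$\bar s_i=\max_ms_{m,i},\qquad\bar q_i=\bar s_i\nu_i,\qquad u_i=1-\int(1-x)\,d\bar q_i.$$
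Here $u_i$ is the largest mean of a distribution that dominates every $q_{m,i}$.

Let $\tau_i$ be the minimum of $\sum_my_m$ over $y\ge0$ such that
$$\sum_{m:\,s_{m,i}(x)=\bar s_i(x)}y_m\ge1\quad\text{for }\nu_i\text{-a.e. }x.$$
This fractional covering number is at most the number of distinct rules for arm $i$. On a rating scale it is also at most $L+1$.

Finally, Honda and Takemura [10] proved that
$$K_i=\max_{0\le\lambda\le1/(1-\mu_1)}\int\log\big(1+\lambda(\mu_1-x)\big)\,d\nu_i.\tag{5}$$
Let $\lambda_i$ be a maximizer.

**Theorem 4.9.** *Let $M\ge2$ and $i\ge2$.*

*(a) If $u_i<\mu_1$, then $c_i\le4\tau_i/(\mu_1-u_i)^2$.*

*(b) If $u_i>\mu_1$, then $\Delta_ic_i\ge M(u_i-\mu_1)$. Under any safe protocol, every agent loses at least $(u_i-\mu_1-o(1))\log T$ on arm $i$, however much the others explore.*

*(c) Collaboration gives no gain on arm $i$, meaning $c_i=M/K_i$, if and only if*
$$\bar s_i(x)\big(1+\lambda_i(\mu_1-x)\big)\le1\quad\text{for }\nu_i\text{-a.e. }x.$$

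*(d) If some agent always shares arm $i$, then $c_i=1/K_i$.*

The proof is in Appendix H. Part (c) implies that sharing only rewards of at least $\mu_1$ leaves the leading regret exactly as if nothing were shared. Part (d) gives, in the model of [19],
$$C^*=\sum_{i\ge2}\Delta_i/K_i\le\sum_{i\ge2}1/(2\Delta_i).$$
There the whole group pays no more, asymptotically, than one optimal learner. Skeptical-ETC therefore satisfies IR in that model without payments.

## 5 Incentive Mechanism in Skeptical-ETC

Payments must be computed from shared data. In this section we assume a rating scale and *coverage*: $\bar s_i=1$ on the support of every $\nu_i$. This extends to outcomes the assumption in [19] that each arm is shared by someone. As in [19], agents who participate follow the protocol.

### 5.1 Incentive Mechanism

Under coverage, $\nu_i(x)=\max_kq_{k,i}(x)$. We therefore replace $\hat\nu_i$ in Step 1 by $\max_k\hat q_{k,i}$, normalized to mass one (or by the uniform distribution if the mass is zero). We compute $b$, $\hat\theta$ and gap estimates $\hat\Delta_i$ from the means of these distributions.

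All plans are now public, and the protocol is non-signalling. In particular, a withheld reward affects what others see only through the fact that it was withheld.

For each arm, the controller chooses cost shares
$$\hat y_i\in\arg\min_{y\in\Sigma}\ \max_{w\in\Sigma}\sum_my_mI_m(w;\hat z_i).$$
It reimburses exploration and divides the bill according to these shares:
$$\mathrm{Com}_m=\sum_i\hat\Delta_in_{m,i},\qquad\mathrm{Cost}_m=\sum_i\hat y_{i,m}\hat\Delta_i\sum_kn_{k,i}.\tag{6}$$

### 5.2 Theoretical Analysis

For a nonempty set $S$ of agents, let $C^*(S)$ be the constant (2) when only $S$ is present. By Theorems 4.1 and 4.7, it is the best constant that $S$ can achieve safely on its own.

**Theorem 5.1.** *The modified protocol is safe, and $\sum_m\mathrm{Com}_m=\sum_m\mathrm{Cost}_m$ on every sample path. Under coverage, it has $R(T)=(C^*+o(1))\log T$, and for every nonempty $S$,*
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{m\in S}\widetilde R_m(T)\le C^*(S).$$
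*In particular, it satisfies IR.*

The proof is in Appendix I. The controller never runs a deficit, whatever the number of agents. The next result shows that the payments cannot be dropped.

**Theorem 5.2.** *For every $M\ge2$, there is an instance with two arms, three ratings and coverage, for which $C^*\le48$. Yet every safe protocol that satisfies IR on this instance without payments has*
$$\liminf_{T\to\infty}R(T)/\log T\ge(M-1)/2.$$

*Proof.* On $\{0,\frac12,1\}$, take $\nu_1=(\frac13,\frac13,\frac13)$ and $\nu_2=(\frac12,\frac13,\frac16)$, so $\Delta_2=\frac16$. On both arms, agent 1 shares only the reward $0$, agent 2 shares only $\frac12$ and $1$, and the others share nothing. Then $u_2=\mu_2$ and $\tau_2=2$, so Theorem 4.9(a) gives $C^*\le48$.

Taking $\lambda=1$ in (5) and $p=\nu_1$ in the definition of $K_2$ shows that
$$K_2=\mathrm{KL}(\nu_2\|\nu_1)=\tfrac12\log\tfrac32-\tfrac16\log2\in(0.087,0.088).$$
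The completion $(\frac12,\frac14,\frac14)$ gives $D(q_{1,2}\|\nu_1)\le\frac12\log\frac98<0.7K_2$. For $k\ge2$ we have $q_{k,2}\le\nu_1$, so $D(q_{k,2}\|\nu_1)=0$.

Without payments, IR bounds the normalized pull counts of arm 2, and every limit point has $n_1\le1/K_2$. For $m\ge2$, Theorem 4.7 and the choice $p=\nu_1$ give $1\le n_mK_2+0.7$. The regret constant is therefore at least $0.3(M-1)\Delta_2/K_2\ge(M-1)/2$. ∎

## 6 Examples

**A sharp threshold.** Let arm $i$ be Bernoulli, and let $\sigma=\bar s_i(0)$ be the highest probability with which any agent reports a failure. Put $\sigma^*=(1-\mu_1)/(1-\mu_i)$.

- If $\sigma\le\sigma^*$, then $\bar q_i$ is dominated by the Bernoulli distribution of mean $\mu_1$, which attains $K_i$. Hence $c_i=M/K_i$.
- If $\sigma>\sigma^*$, then Theorem 4.9(a) gives $c_i\le8/((1-\mu_i)(\sigma-\sigma^*))^2$ for every $M$.

For means $0.9$ and $0.8$, collaboration thus gives no gain until someone reports more than half of her failures. Beyond that point, the constant is bounded independently of the population size.

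**Complementary reporters.** Let $\nu_i$ be uniform on $\{0,\frac12,1\}$ and let $\mu_1=0.6$. One agent shares only $0$, another shares only $\frac12$, and the rest are silent. With just the first reporter, $u_i=2/3$. With just the second, $u_i=5/6$. In either case $c_i=\Theta(M)$. With both, $u_i=1/2$ and $c_i=O(1)$. Treating each agent's silence as reward $1$, one agent at a time, would miss this gain.

## 7 Conclusion

We have determined the optimal logarithmic regret of safe collaboration when agents decide what to share after seeing their rewards. The same program shows which disclosures are useful and, under coverage, how to divide the cost of producing them. Open questions include the correct lower-order terms, the effect of delayed reports without time stamps, and mechanisms for agents who choose their sharing rules strategically.

# Appendices

## A Basic Properties of the Program

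We use the standard facts that distributions on $[0,1]$ form a weakly compact set and that KL is jointly weakly lower semicontinuous [7].

**Domination.** If $p'\ge ap$ with $a>0$, then $dp/dp'\le1/a$. Hence
$$\mathrm{KL}(r\|p')\le\mathrm{KL}(r\|p)+\log(1/a).\tag{7}$$

**Strict alternatives with finite divergences suffice.** Let $\rho_0$ be the average of $\nu$ and the completions $q_k+(1-|q_k|)\delta_1$, where $\delta_1$ is the point mass at $1$. Choose $a\in(0,1)$ so small that $\rho=(1-a)\delta_1+a\rho_0$ has mean above $\theta$.

Replace a feasible $p$ in (1) by $(1-\alpha)p+\alpha\rho$. Its mean is now above $\theta$. By (7), all divergences become finite, and none increases by more than $-\log(1-\alpha)$. Letting $\alpha\downarrow0$ shows that such alternatives suffice.

Thus $I_m$ is an infimum of linear functions of $n$ with finite nonnegative coefficients. This gives the properties stated after (1), as well as boundedness on $\Sigma$.

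**Grid alternatives suffice for grid data.** Suppose $z$ is supported on the grid. In $p$ and in each completion, move all mass outside the grid to $1$. The mean does not decrease, completions remain completions, and KL does not increase, by data processing. In particular, on a rating scale, Theorem 4.7 needs safety only for distributions on that scale.

## B Proof of Lemma 4.2

Let $\nu_i^L$ be the rounded version of $\nu_i$. Let $P_k(n)$ be the empirical distribution of the rounded $X_{i,k}(t)$ over the first $n$ steps of window $i$, whether or not the arm was pulled. Truthfulness gives $Q_{k,i}(n)\le P_k(n)$, so
$$Z_{m,i}(\nu_i^L)\le\sum_kY_k,\qquad Y_k=\max_{1\le n\le W}n\,\mathrm{KL}(P_k(n)\|\nu_i^L).$$
The $Y_k$ are independent and do not depend on anyone's behavior.

There are at most $(n+1)^L$ possible empirical distributions $P$, and each has probability at most $e^{-n\mathrm{KL}(P\|\nu_i^L)}$. Summing over $P$ and $n$ gives $\mathbb E[e^{Y_k}]\le(W+1)^{L+1}$. Markov's inequality yields $\Pr(\sum_kY_k>\beta)\le1/T$. Outside this event, $U_{m,i}\ge\mathrm{mean}(\nu_i^L)\ge\mu_i$. ∎

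## C Proof of Lemma 4.3

By Lemma 4.2, the event $U_{m,1}<\mu_1$ contributes at most $1$ to the expected regret. Condition on any history of the earlier phases with $U_{m,1}\ge\mu_1$. The commit rewards are independent of this history, and we argue as in [1].

The initial pulls cost at most $N$. By Hoeffding's inequality and a union bound over sample sizes, the uncapped index of arm 1 is below $\mu_1$ at local time $t$ with probability at most $t^{-3}$. Such steps cost at most $2$ in expectation.

At any other step, pulling a suboptimal arm $i$ requires both $U_{m,i}$ and its uncapped index to be at least $\mu_1$. Once $N_i(t)\ge8\ell/\Delta_i^2$, this requires $\hat\mu_i(t)\ge\mu_i+\sqrt{2\log t/N_i(t)}$, which has probability at most $t^{-3}$. These pulls therefore cost at most $(8\ell/\Delta_i+2)\,\mathbb I[U_{m,i}\ge\mu_1]$ in conditional expectation. Summing proves the lemma. ∎

## D Proof of Lemma 4.4

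Put $\kappa=1-\mu_1$ and $\alpha=4\gamma/\kappa\le1/2$. Let $\rho$ mix $\delta_1$, with weight $1-\kappa/2$, and the uniform distribution on the grid, with weight $\kappa/2$. Its mean is at least $\mu_1+\kappa/2$.

Take a grid distribution $p$ feasible for $z$, and set $p'=(1-\alpha)p+\alpha\rho$. Then
$$\mathrm{mean}(p')\ge\theta+\alpha\kappa/2=\theta+2\gamma\ge\theta',\qquad\min_xp'(x)\ge\frac{2\gamma}{L+1}.$$

Let $q,q'$ be corresponding measures of $z,z'$, possibly $\nu,\nu'$, and let $r$ be a grid completion of $q$. The measure $\max(r,q')$ has mass $1+e$ with $0\le e\le\gamma$. Since $|q'|\le1$, we can remove mass $e$ from it while staying above $q'$. This gives a completion $r'$ of $q'$ with $\|r-r'\|_1\le2\gamma$.

On $(0,1]$ we have $|1+\log t|\le t^{-1/2}$, so $|a\log a-b\log b|\le2\sqrt{|a-b|}$ for $a,b\in[0,1]$. Cauchy–Schwarz and $\log y\le\sqrt y$ now give
$$|\mathrm{KL}(r'\|p')-\mathrm{KL}(r\|p')|\le2\sqrt{2\gamma(L+1)}+2\gamma\log\frac{L+1}{2\gamma}\le6\sqrt{\gamma L}.$$
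By (7), $\mathrm{KL}(r\|p')\le\mathrm{KL}(r\|p)+2\alpha$.

Average these bounds with weights $w_k$ and take infima. This gives $I_m(w;z')\le I_m(w;z)+6\sqrt{\gamma L}+8\gamma/\kappa$. The reverse inequality is symmetric. ∎

## E Proof of Lemma 4.5

**The good event.** Attach a willingness bit to every potential reward. Let $\mathcal E$ be the event that, for every agent and arm $i$:

- the pilot average is within $\gamma$ of $\mu_i$;
- the empirical distribution of the pairs (rounded reward, bit) is within $\gamma$ of its law in $\|\cdot\|_1$, both in the pilot block and in each prefix of window $i$ of length $n\in[n_0,W]$.

The pairs take at most $2(L+1)$ values, and $n_0\gamma^2\ge\eta^{-3}$. Hoeffding's inequality and a union bound over subsets of values give
$$\Pr(\neg\mathcal E)\le MN(W+2)\,4^{L+1}e^{-\eta^{-3}/2}\le\eta^{40}=\ell^{-2}$$
for small $c$, because $M,N,L\le1/\eta$.

For small $c$, we also have $\gamma<\Delta_{\min}/2$ and $\beta\le(1+\eta)\ell$. Lemma 4.4 applies with error at most $\eta^3$, and rounding increases means by at most $\Delta_{\min}/2$. Pinsker's inequality at the uniform $w$ then gives
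$$g_i^L\ge\Delta_i^2/(2M)\ge6\eta.\tag{8}$$
Assume $\mathcal E$ from now on. Every agent has $b=1$ and $\hat\theta\in[\mu_1-2\gamma,\mu_1]$. Fix $i\ge2$.

**The plans agree.** Let $w^\circ$ maximize $F(w)=G(w;z_i^L)-\eta\|w\|_2^2$ on $\Sigma$, and put $f^\circ=F(w^\circ)\ge g_i^L-\eta$. Each agent's objective is uniformly within $\eta^3$ of $F$. Therefore $|\hat f-f^\circ|\le\eta^3$, and strong concavity gives
$$\eta\|\hat w-w^\circ\|_2^2\le F(w^\circ)-F(\hat w)\le2\eta^3.$$
Thus the values computed by agent $m$ satisfy
$$w_m^\circ\le\hat w_m+2\eta\le w_m^\circ+4\eta,\qquad g_i^L-3\eta\le\hat f-\eta\le f^\circ-\eta/2.$$

By (8), $\hat f>\eta$ and the uncapped plan is $O(M\ell/\Delta_i^2)$, which is below $W$. Hence
$$n_{m,i}\ge\max\Big\{n_0,\ \frac{w_m^\circ\beta}{f^\circ-\eta/2}\Big\},\tag{9}$$
and, using (8) again,
$$\sum_mn_{m,i}\le M(n_0+1)+\frac{(1+4M\eta)(1+\eta)\ell}{g_i^L-3\eta}\le\frac{\ell}{g_i^L}+O\Big(\frac{M^2\eta\ell}{\Delta_i^4}\Big).$$

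**The arm is refuted.** Fix an agent $m$. Her own histogram $Q_{m,i}(n_{m,i})$ has mass one and is within $\gamma$ of $\nu_i^L$. For $k\ne m$, $Q_{k,i}(n_{k,i})$ is within $\gamma$ of the rounded $q_{k,i}$.

For every grid distribution $p$ with mean at least $\mu_1-\gamma$, Lemma 4.4 gives
$$\sum_kw_k^\circ D(Q_{k,i}(n_{k,i})\|p)\ge G(w^\circ;z_i^L)-\eta^3\ge f^\circ-\eta^3.$$
Together with (9), this yields
$$Z_{m,i}(p)\ge\beta\,\frac{f^\circ-\eta^3}{f^\circ-\eta/2}>\beta.$$
Therefore $U_{m,i}\le\mu_1-\gamma$. ∎

## F Proof of Lemma 4.6

Fix $w\in\Sigma$ with $G(w;z_i)=g_i$, and fix $m$. For each $L$, choose an alternative $p^L$ and completions $r_k^L$ that attain $I_m(w;z_i^L)$ within $1/L$, with $r_m^L=\nu_i^L$. Pass to a subsequence along which these values tend to their lower limit and all the distributions converge weakly, to $p$ and $r_k$.

Rounding moves each point by at most $1/L$, so the rounded measures converge weakly to the original ones. Weak limits preserve inequalities between measures. Hence $r_m=\nu_i$, $r_k\ge q_{k,i}$ and $\mathrm{mean}(p)\ge\mu_1$. Lower semicontinuity gives
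$$\liminf_LI_m(w;z_i^L)\ge\sum_kw_k\mathrm{KL}(r_k\|p)\ge I_m(w;z_i)\ge g_i.$$
There are finitely many agents, so $\liminf_LG(w;z_i^L)\ge g_i$. ∎

## G Proof of Lemma 4.8

In the true world, everyone follows the protocol. In the alternative world, arm $i$ has distribution $p$ and agent $m$ follows the protocol. Each agent $k\ne m$ runs her prescribed strategy on an edited record.

Let $h_k=dq_{k,i}/dr_k$, chosen with values in $[0,1]$. When agent $k$ pulls arm $i$ and receives $x$, she proceeds as follows.

- With probability $h_k(x)$, she records $(x,\text{willing})$.
- Otherwise she draws $\tilde x$ from $(\nu_i-q_{k,i})/(1-|q_{k,i}|)$ and records $(\tilde x,\text{unwilling})$. If $|q_{k,i}|=1$, we take $h_k\equiv1$.

Pulls of other arms are recorded as usual. She computes all pulls, broadcasts and side messages from this record. Her behavior is truthful, because only entries marked willing can be broadcast, and those are unedited.

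If $x$ had distribution $r_k$, the recorded entry would have distribution
$$q_{k,i}\otimes\delta_{\text{willing}}+(\nu_i-q_{k,i})\otimes\delta_{\text{unwilling}}.$$
This is exactly its distribution in the true world. In the alternative world $x$ has distribution $p$. By data processing, the divergence between the two laws of an entry is at most $\mathrm{KL}(r_k\|p)$. For agent $m$, whose rule is unchanged, it is $\mathrm{KL}(\nu_i\|p)$.

Let $\mathbb P$ and $\mathbb P'$ be the joint laws of all records, actions and messages in the two worlds. Every step other than recording a pull of arm $i$ has the same conditional law in both. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_k\mathbb E[N_{k,i}(T)]\,\mathrm{KL}(r_k\|p).$$

Let $H=\{N_{m,i}(T)>T/2\}$. Arm $i$ is suboptimal in the true world and uniquely optimal in the alternative. Safety therefore gives $\mathbb P(H)+\mathbb P'(H^c)=o(T^{a-1})$ for every $a>0$. The Bretagnolle–Huber inequality states that
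$$\mathbb P(H)+\mathbb P'(H^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$
Thus $\liminf_T\mathrm{KL}(\mathbb P\|\mathbb P')/\log T\ge1$, proving the lemma. ∎

For a non-signalling protocol, the invented values never affect the public record. Agent $m$ then has the same view as if the others followed the protocol with sharing rules $h_k$ on arm $i$. Sub-polynomial regret for all distributions and rules gives the same bound on $\mathbb P'(H^c)$. This proves the remark in Section 4.2.

## H Proof of Theorem 4.9

**(a)** Fix $p$ with mean at least $\mu_1$, and identify measures with their densities with respect to $\nu_i+p$. For every completion $r$ of $q_{k,i}$ with finite divergence,
$$\mathrm{KL}(r\|p)\ge\int(\sqrt r-\sqrt p)^2\ge\int(\sqrt{q_{k,i}}-\sqrt p)_+^2.$$
This includes $r=\nu_i$. If $y$ attains $\tau_i$, the bracket in (1) at $n=y$ is therefore at least
$$J=\int(\sqrt{\bar q_i}-\sqrt p)_+^2.$$
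By Cauchy–Schwarz,
$$\mu_1-u_i\le\int(1-x)(\bar q_i-p)\le\int(\bar q_i-p)_+\le2\int\sqrt{\bar q_i}\,(\sqrt{\bar q_i}-\sqrt p)_+\le2\sqrt J.$$
Hence $4y/(\mu_1-u_i)^2$ is feasible in (2).

**(b)** For $0<a\le a_0=(u_i-\mu_1)/(u_i-\mu_i)$, let
$$p_a=a\nu_i+(1-a)\big(\bar q_i+(1-|\bar q_i|)\delta_1\big).$$
Its mean is $a\mu_i+(1-a)u_i\ge\mu_1$, strictly so if $a<a_0$. It dominates every $q_{k,i}$, and $\mathrm{KL}(\nu_i\|p_a)\le\log(1/a)$ by (7). Also
$$\log(1/a_0)\le\Delta_i/(u_i-\mu_1).$$
Using $p_{a_0}$ in (1) shows that every feasible $n$ has $\Delta_in_m\ge u_i-\mu_1$ for all $m$. For the individual claim, apply Lemma 4.8 with $p=p_a$ and $r_k=p_a$ for $k\ne m$, then let $a\uparrow a_0$.

**(c)** By compactness, $K_i$ is attained. Let $p$ be any minimizer, and let $h$ be the density of its absolutely continuous part with respect to $\nu_i$. Put $\varphi(x)=1+\lambda_i(\mu_1-x)\ge0$. By (5),
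$$\int\log(h\varphi)\,d\nu_i=-K_i+K_i=0,\qquad\int h\varphi\,d\nu_i\le\int\varphi\,dp\le1.$$
Since $\log t\le t-1$, with equality only at $t=1$, we get $h\varphi=1$ almost everywhere. Thus, for every minimizer $p$, we have $q_{k,i}\le p$ if and only if $s_{k,i}\varphi\le1$ almost everywhere.

If this holds for all $k$, then $I_m(n;z_i)=n_mK_i$ for all $m$. Hence $c_i=M/K_i$.

If it fails for some $k$, consider $\mathrm{KL}(\nu_i\|p)+\mathrm{KL}(r\|p)$ over all $p$ with mean at least $\mu_1$ and all completions $r$ of $q_{k,i}$. The minimum is attained by compactness. It exceeds $K_i$, because equality would give a minimizer $p=r\ge q_{k,i}$.

So at $n=(1/K_i,\dots,1/K_i)$, the constraint of any agent $m\ne k$ is slack. By monotonicity and homogeneity, it still holds after slightly decreasing $n_m$. Every other agent's constraint holds through her own samples. Thus $c_i<M/K_i$.

**(d)** If $q_{k,i}=\nu_i$, set $n_k=1/K_i$ and all other coordinates to zero. This vector is feasible, and $c_i\ge1/K_i$ always holds. ∎

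## I Proof of Theorem 5.1

Budget balance follows from (6) and $\sum_m\hat y_{i,m}=1$. Safety follows from (3), which does not depend on how the plans are chosen.

The instance and $L$ are fixed. By the concentration bound of Appendix E, with probability $1-O(\ell^{-2})$ the event $\mathcal E$ holds and all $\|\hat q_{k,i}-q_{k,i}\|_1\le\gamma/(4M)$. Coverage then gives $\|\max_k\hat q_{k,i}-\nu_i\|_1\le\gamma/4$, so $\|\hat\nu_i-\nu_i\|_1\le\gamma/2$.

Appendix E uses the pilot only through the accuracy of its estimates, so its conclusions hold for the modified protocol. This gives $R(T)\le(C^*+o(1))\ell$, and Theorem 4.7 gives equality.

On this event, $|\hat\Delta_i-\Delta_i|\le\gamma$, $n_{k,1}=0$, and $\sum_kn_{k,i}\le(1/g_i+o(1))\ell$ for $i\ge2$. Off it, payments are $O(\ell^2)$ and contribute $O(1)$ in expectation. Compensation therefore cancels each agent's regret up to $o(\ell)$, and
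$$\sum_{m\in S}\widetilde R_m(T)\le\ell\sum_{i\ge2}\frac{\Delta_i}{g_i}\,\mathbb E\Big[\sum_{m\in S}\hat y_{i,m}\Big]+o(\ell).\tag{10}$$

The function $\sum_my_mI_m(w;\hat z_i)$ is linear in $y$, and concave and upper semicontinuous in $w$, on compact convex sets. Sion's minimax theorem [20] lets us exchange the minimum and the maximum. On the good event, Lemma 4.4 then gives
$$\max_{w\in\Sigma}\sum_m\hat y_{i,m}I_m(w;\hat z_i)=\max_{w\in\Sigma}G(w;\hat z_i)\le g_i+\eta^3.$$

Let $g_i^S$ and $w^S$ be the optimal value and an optimizer when only $S$ is present, and extend $w^S$ by zeros. Then $I_m(w^S;\hat z_i)\ge g_i^S-\eta^3$ for $m\in S$, and the remaining terms are nonnegative. Substituting $w^S$ yields, for large $T$,
$$\sum_{m\in S}\hat y_{i,m}\le\frac{g_i+\eta^3}{g_i^S-\eta^3}.$$
By (10), the net regret of $S$ is at most $\ell\sum_{i\ge2}\Delta_i/g_i^S+o(\ell)=(C^*(S)+o(1))\ell$. For a singleton, $g_i^S=K_i$, which gives IR. ∎
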